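# Associative Memories in Superposition: An Exact Solution of the Gradient Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve, in the high-dimensional limit, the training dynamics of a linear associative memory with random embeddings and cross-entropy loss, when the vocabulary is much larger than the embedding dimension $d$. For general token frequencies, the weight matrix follows a Hebbian memory with explicit coefficients. These obey a water-filling rule, and an overloaded memory stops learning when they add up to $d^2$. The same trajectory describes gradient flow, gradient descent and SGD, including learning rates beyond the classical stability bound. For Zipf frequencies with exponent $\alpha>1$, we obtain the joint scaling law in time and dimension with its exact constant. We also prove that cross-entropy wastes capacity. The trained memory has the loss of a lookup table holding a fraction $(2\alpha-2)/(2\alpha-1)$ of the facts that it could store. For $\alpha=1$, it retrieves a vanishing fraction of them.

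## 1 Introduction

Language models store far more facts than their embeddings have dimensions. The simplest model with this feature is the linear associative memory. There are $N$ input tokens with probabilities $p_1\ge\dots\ge p_N$, and $M\ge N$ classes. Token $x$ must be mapped to class $x$. Given fixed embeddings $e_x,u_y\in\mathbb R^d$, a matrix $W\in\mathbb R^{d\times d}$ defines

$$s_{xy}(W)=\langle u_y,We_x\rangle,\qquad Z_x(W)=\sum_{y\le M}e^{s_{xy}(W)},\qquad p_W(y|x)=\frac{e^{s_{xy}(W)}}{Z_x(W)}.$$

It is trained on the cross-entropy loss

$$\mathcal L(W)=\sum_xp_x\ell_x(W),\qquad \ell_x=\log Z_x-s_{xx}.\tag{1}$$

We say that $W$ *retrieves* $x$ if $s_{xx}>s_{xy}$ for all $y\ne x$. The error $\mathcal L_{01}(W)$ is the probability of the tokens that are not retrieved.

Cabannes, Şimşek and Bietti (2024) recast gradient descent on (1) as a system of interacting particles. They solved it for orthogonal embeddings and for two tokens. For $N>d$, they observed numerically that the minimizer of $\mathcal L$ can forget associations that the model is able to store. This leaves open the regime that motivates the model.

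**Problem 1.** *Determine the trajectory of gradient methods on (1), and the memory that they produce, when the embeddings are random and the vocabulary is much larger than $d$.*

The storage capacity is now understood. After the bounds of Nichani et al. (2024), Barnfield et al. (2026) proved for $M=N$ that perfect retrieval has a sharp threshold at $d^2=2N\log N$, as Giorlandino et al. (2026) also predicted. Lee et al. (2026) study the best recall above that load. These results concern the best matrix rather than the trained one.

Exact learning curves are known in settings without this kind of superposition: one-hot or orthogonal embeddings (Kunstner and Bach, 2025; Li et al., 2026; Benhaim et al., 2026) and Gaussian mixtures (Tsiolis et al., 2026). With random embeddings, scaling laws are known for prescribed storage schemes (Cabannes, Dohmatob and Bietti, 2024) and for the minimizer of the square loss (Enoch and Dohmatob, 2026). The closest work is Kim et al. (2026), who study model (1) with Zipf frequencies. They determine the effect of one step up to logarithmic factors, and treat further steps under a thresholded approximation of the gradient. We analyze the exact dynamics, with exact leading constants.

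**Contributions.**

- We introduce a limiting particle system and solve it for every frequency vector (Theorem 1).
- We prove that gradient flow follows this solution under mild conditions, for all times in the overloaded case (Theorem 2). Gradient descent and SGD follow it too (Theorem 3).
- We determine which associations the trained memory keeps (Theorem 4 and Proposition 5).
- We deduce an exact scaling law for Zipf data, prove that cross-entropy is not calibrated in high dimension, and compute the capacity lost to junk data (Theorems 6 and 7, Proposition 8).

## 2 Making Problem 1 Precise

**The regime.** The embeddings are independent $\mathcal N(0,I/d)$ vectors, and $d\to\infty$. For fixed constants $c_*,C_*>0$, we assume

$$d^{1+c_*}\le M\le d^{C_*},\qquad p_N\ge d^{-C_*}.$$

The frequencies are deterministic and may depend on $d$. We write

$$L=\log M,\qquad K=\frac{d^2}{2L},$$

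and call $K$ the *capacity*. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The symbol $\sim$ means that the ratio tends to one, in probability when it is random.

**The algorithms.** All methods start at zero. Gradient flow is $\dot W_t=-\nabla\mathcal L(W_t)$. Stochastic gradient descent is

$$W^{(i+1)}=W^{(i)}-\eta\hat g_i,\tag{2}$$

where $\hat g_i$ averages $\nabla\ell_x(W^{(i)})$ over $B$ fresh independent samples from $p$. Gradient descent is the case $B=\infty$.

## 3 Memories as Particles in a Common Field

For $a\in\mathbb R^N$, consider the Hebbian memory

$$H(a)=\sum_xa_x\,u_xe_x^\top .$$

Informally, its correct score on token $x$ is about $a_x$. Its wrong scores look like Gaussians of variance $\|a\|^2/d^2$, and their log-partition function is about

$$\Phi(a)=L+\frac{\|a\|^2}{2d^2}.$$

This suggests replacing $\mathcal L$ by the convex function

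$$F(a)=\sum_xp_x\big(\Phi(a)-a_x\big)_+ .$$

Each particle $a_x$ climbs toward a common level $\Phi(a)$, and raises that level for the others. Section 4 makes this replacement rigorous. We first solve the reduced system.

For a frequency threshold $\tau\ge p_N$, set

$$v_x=\min(1,p_x/\tau),\qquad n_1=\sum_xv_x,\qquad n_2=\sum_xv_x^2 .$$

As long as $n_2\le K$, define

$$\phi=\frac{2L}{1+\sqrt{1-n_2/K}},\qquad\lambda=\frac\phi\tau,\qquad a_x=\phi v_x=\min(\phi,\lambda p_x),\qquad\rho=\frac{\phi n_1}{d^2}.\tag{3}$$

The level $\phi$ solves $\phi=\Phi(a)$. Consequently,

$$\phi=\frac{L}{1-\rho\,n_2/(2n_1)},\qquad F(a)=\phi\tau(n_1-n_2).\tag{4}$$

We call $\rho=\sum_xa_x/d^2$ the *fill*, and call a token *saturated* if $p_x>\tau$.

As $\tau$ decreases from $\infty$, the quantities $n_1,n_2,\phi,\lambda,\rho$ increase. If $N<K$, we follow this curve down to $\tau=p_N$, and $\rho$ stays below one. If $N\ge K$, we stop when $\rho=1$. This happens no later than $n_2=K$, since $n_1\ge n_2$.

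**Theorem 1 (Water-filling).** *View $\lambda$ as a function of $\rho$, and parameterize the curve (3) by*

$$t=\lambda(\rho)+\int_0^\rho\frac{\lambda(s)}{1-s}\,ds.\tag{5}$$

*Then $a(t)$ is the subgradient flow of $F$ started at zero. Its terminal time $t_{\max}$ is finite if $N<K$, and $F$ vanishes there. If $N\ge K$, then $t_{\max}=\infty$ and $\sum_xa_x(\infty)=d^2$.*

*Proof.* The curve is piecewise smooth. We use left derivatives at its finitely many corners. Let $\kappa=\dot\rho/(1-\rho)$ and $w=\dot a+\kappa a$. Differentiating (5) gives $\dot\lambda+\kappa\lambda=1$. Hence $w_x=p_x$ if $p_x\le\tau$. All saturated tokens have the same value $w_x=\dot\phi+\kappa\phi=\tau+\lambda\dot\tau\in[0,\tau]$. Summing over $x$ gives $\|w\|_1=d^2(\dot\rho+\kappa\rho)=\kappa d^2$. Thus

$$\dot a=w-\kappa a,\qquad\kappa=\frac{\|w\|_1}{d^2},\qquad0\le\dot a\le w\le\frac a\lambda\le p,\qquad F(a)=\sum_xw_x(\phi-a_x).\tag{6}$$

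Since $w_x=p_x$ wherever $a_x<\Phi(a)$, the vector $\kappa a-w$ is a subgradient of $F$ at $a$. The integral in (5) diverges exactly when $\rho\to1$. ∎

At $t=\infty$ we set $\dot a=0$, $\kappa=1/\lambda$ and $w_x=\min(p_x,\tau)$, so that (6) still holds. The final threshold solves

$$n_1/K=1+\sqrt{1-n_2/K}.\tag{7}$$

## 4 Superposition Regimes

### 4.1 Gradient Flow

A deterministic horizon $T=T_d\in[1,t_{\max}]$ is *regular* if, at $\tau=\tau(T)$,

$$\limsup_{d\to\infty}\frac{n_2}K<1,\qquad\sum_x\log_+^2(p_x/\tau)=o(L^2n_2).\tag{8}$$

By (4), the first condition fails only if $n_1\sim n_2\sim K$ along a subsequence, as for $K$ equally frequent tokens. The second excludes very large frequency gaps just above the threshold. Every horizon is regular in the Zipf settings of Section 5.

We measure errors against the scales

$$R=\|a(T)\|=\phi\sqrt{n_2},\qquad\mathcal E=R^2/\lambda=\phi\tau n_2 ,$$

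evaluated at $T$. We have $\|H(a(T))\|\sim R$. Moreover, $\mathcal E=O(F(a(T)))$ whenever $n_2/n_1$ stays away from one.

**Theorem 2 (Exact trajectory).** *For every regular horizon $T$,*

$$\sup_{t\le T}\|W_t-H(a(t))\|=o_{\mathbb P}(R),\qquad\mathcal L(W_T)=F(a(T))+o_{\mathbb P}(\mathcal E).$$

*This includes $T=\infty$ when $N\ge K$. In that case, with probability tending to one, $W_t$ converges to a minimizer $W_\infty$ of $\mathcal L$.*

The horizon may be short, so the theorem is informative on every time scale. The proof is in Appendix D.

For example, take uniform frequencies with $N/K$ bounded away from one. Then $\lambda=d^2\rho$ and $\rho=1-e^{-t/d^2}$, which gives

$$F(a(t))=\log M-\frac{d^2}{2N}\big(1-e^{-2t/d^2}\big).$$

For $N<K$, this reaches zero at $t_{\max}=\frac{d^2}2\log\frac1{1-N/K}$. The training time thus diverges, on the scale $d^2$, exactly at the storage threshold.

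### 4.2 Large Steps and Minibatches

**Theorem 3 (Gradient descent and SGD).** *Let $T=n\eta$ be regular, with $\limsup\rho(T)<1$. Suppose that, with $n_1,n_2$ evaluated at $T$,*

$$\eta\Big(p_1+\frac1d+\frac1B\Big)=o\Big(\frac{Ln_2}{n_1}\Big).\tag{9}$$

*Then the iterates (2) satisfy*

$$\max_{i\le n}\|W^{(i)}-H(a(i\eta))\|=o_{\mathbb P}(R),\qquad\frac1n\sum_{n/2\le i<n}\big|\mathcal L(W^{(i)})-F(a(i\eta))\big|=o_{\mathbb P}(\mathcal E).$$

For Zipf data with $\alpha>1$ and $T\gg L$, condition (9) allows any $\eta=o(\log M)$, even with $B=1$. The smoothness constant of $\mathcal L$ is then at least of order one, so these steps are not covered by the descent lemma. Loss spikes may occur. They affect a vanishing fraction of the late iterates and leave the trajectory unchanged at leading order.

### 4.3 Why the Limit Holds

We never approximate the gradient, which is very sensitive to noise at saturated tokens. We compare function values instead.

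The main ingredient is a lower bound on $\sum_xw_x\log Z_x(W)$ that holds for all $W$ in a ball, including matrices adapted to the embeddings (Appendix B). It matches the free energy of the random energy model of Derrida (1981). The difficulty is that there may be fewer relevant tokens than parameters. We overcome it by splitting the classes into blocks. This barely changes the free energy and makes it much more concentrated.

Appendix C builds a perturbed Hebbian memory that attains the bound. The two estimates then control the trajectory through the classical variational inequality for convex gradient flows (Ambrosio et al., 2008). Raising selected Hebbian coefficients is related to the repair step of Barnfield et al. (2026). Absorbing a large step into an extra margin is an idea of Wu et al. (2024).

## 5 Overloaded Memories

### 5.1 What Is Remembered

**Theorem 4 (Recall).** *Suppose that $T=\infty$ is regular, and let $\tau$ solve (7). For every fixed $\varepsilon\in(0,1]$ and every deterministic set $S\subset\{x:p_x\ge\varepsilon\tau\}$,*

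$$\sum_{x\in S}p_x\big(1-p_{W_\infty}(x|x)\big)=\sum_{x\in S}\min(p_x,\tau)+o_{\mathbb P}(\tau n_2).$$

In this averaged sense, sampling from the trained model gives the right answer with probability $(1-\tau/p_x)_+$. Tokens below the threshold are not learned, but they still consume part of the budget $\sum_xa_x=d^2$.

For greedy decoding we prove a one-sided statement.

**Proposition 5 (Forgetting).** *Let $T$ be regular with $n_2\ge d$, and fix $\varepsilon>0$. Let $S$ be a deterministic set of $O(K)$ tokens with $v_x\le(1-\varepsilon)\sqrt{n_2/K}$. Then $W_T$ retrieves only $o_{\mathbb P}(K)$ tokens of $S$.*

Both results are proved in Appendix E. The applications below are proved in Appendix F.

### 5.2 Zipf Frequencies

Let $p_x=p_1x^{-\alpha}$ with $\alpha$ fixed and $N/K\to\infty$. The saturated tokens are those of rank below $k=(p_1/\tau)^{1/\alpha}$.

**Theorem 6 (Scaling law).** *Let $\alpha>1$, $q=\frac{\alpha-1}{2\alpha-1}$ and $g(s)=s^\alpha(1-qs)^{\alpha-1}$. For any horizon with $T/L\to\infty$, and $\rho=\rho(T)$,*

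$$k\sim\frac{2(\alpha-1)}\alpha\,\rho(1-q\rho)K,\qquad\mathcal L(W_T)\sim\frac{1-q}{1-q\rho}\cdot\frac{p_1L}{\alpha-1}\,k^{1-\alpha}.$$

*For finite $T$, the fill is given by*

$$T\sim\frac L{p_1}\Big(\frac{2(\alpha-1)K}\alpha\Big)^\alpha\Big(g(\rho)+\int_0^\rho\frac{g(s)}{1-s}\,ds\Big).$$

*In particular,*

$$\mathcal L(W_T)\sim\frac{\alpha\,p_1L}{(\alpha-1)(2\alpha-1)}\Big(\frac{p_1T}L\Big)^{-(1-1/\alpha)}\quad\text{if }L\ll T\ll LK^\alpha,$$

$$\min_W\mathcal L(W)\sim\frac{p_1\log M}{\alpha-1}\Big(\frac{\alpha-1}{2\alpha-1}\cdot\frac{d^2}{\log M}\Big)^{1-\alpha}.$$

The minimum is the loss of a table that stores the top $\frac{2\alpha-2}{2\alpha-1}K$ facts and guesses uniformly on the others. By Theorem 3, SGD with $B=1$ and a suitable constant step comes within any fixed factor $1+\varepsilon$ of it, given any number of samples $n\gg K^\alpha$. This is essentially the number needed to see the token of rank $K$ once.

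**Theorem 7 (Wasted capacity).** *For $\alpha>1/2$, some matrix retrieves $(1-o_{\mathbb P}(1))K$ of the $K$ most frequent tokens. The trained memory behaves as follows.*

1. *If $\alpha>1$, then $W_\infty$ retrieves at most $(\vartheta_\alpha+o_{\mathbb P}(1))K$ of them, where*
$$\vartheta_\alpha=\Big(1-\frac1{2\alpha}\Big)\Big(1-\frac1{(2\alpha-1)^2}\Big)^{1-1/(2\alpha)}<1 .$$
*Moreover, $\mathcal L_{01}(W_\infty)\ge(\vartheta_\alpha^{1-\alpha}-o_{\mathbb P}(1))\min_W\mathcal L_{01}(W)$.*
2. *If $\alpha=1$, then $k\sim2K/\log(N/K)$ at convergence, and $W_\infty$ retrieves $o_{\mathbb P}(K)$ of them.*
3. *If $\frac12<\alpha<1$, then $k\sim(2-2\alpha)^{1/\alpha}(K/N)^{1/\alpha-1}K$ at convergence. If $k\ge d$, then $W_\infty$ again retrieves $o_{\mathbb P}(K)$ of them.*

The failure of calibration seen in small examples by Cabannes, Şimşek and Bietti (2024) is therefore typical in high dimension.

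### 5.3 Junk Data

Allen-Zhu and Li (2024) observed that rare random data reduce the knowledge acquired by language models. Gu et al. (2025) found phase transitions in the mixing ratio, and explained them by an optimal allocation of capacity. In our model, training produces such a transition at an explicit location.

**Proposition 8 (Junk data).** *Fix $\xi,j\in(0,1)$ and let $N/K\to\infty$. Suppose that $\lfloor\xi K\rfloor$ useful tokens share the mass $1-j$ equally, and the other tokens share the mass $j$ equally. The average of $p_{W_\infty}(x|x)$ over the useful tokens converges in probability to*

$$\frac1{1-j}\Big(1-\frac j{\sqrt{1-\xi}}\Big)_+ .$$

The useful facts are thus learned with positive probability exactly when $\xi<1-j^2$.

## 6 Discussion

In superposition, the many interactions between memories reduce to one scalar field, and the resulting system is solvable. Cross-entropy training spreads a budget of $d^2$ over all tokens, including those that it never learns. This explains both the constants in the scaling law and the loss of capacity on heavy-tailed data.

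Our results are leading-order limits, and we expect convergence in $d$ to be slow. They do not cover the phase of logarithmic margin growth after $t_{\max}$ when $N<K$. We expect the threshold in Proposition 5 to be sharp, but have proved only one direction. Finally, SGD with steps of order $\log M$ should have a different limit, with jumps, which we leave open.

## References

- Allen-Zhu, Z. and Li, Y. (2024). Physics of language models: Part 3.3, knowledge capacity scaling laws. arXiv:2404.05405.
- Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.
- Barnfield, N., Kim, J., Nichani, E., Lee, J. D. and Lu, Y. M. (2026). Sharp capacity thresholds in linear associative memory. arXiv:2605.05189.
- Benhaim, A., Bach, F. and Kunstner, F. (2026). The cross-entropy gap: scaling laws for sign descent and gradient descent. arXiv:2612.02334.
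- Cabannes, V., Dohmatob, E. and Bietti, A. (2024). Scaling laws for associative memories. ICLR.
- Cabannes, V., Şimşek, B. and Bietti, A. (2024). Learning associative memories with gradient descent. arXiv:2402.18724.
- Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.
- Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24.
- Enoch, J. and Dohmatob, E. (2026). Exact scaling laws for a random-features bigram model. arXiv:2610.19281.
- Giorlandino, A., Goldt, S. and Maillard, A. (2026). Factual recall in linear associative memories. arXiv:2605.10795.
- Gu, X. et al. (2025). Data mixing can induce phase transitions in knowledge acquisition. arXiv:2505.18091.
- Kim, J., Nichani, E., Wu, D., Bietti, A. and Lee, J. D. (2026). Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554.
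- Kunstner, F. and Bach, F. (2025). Scaling laws for gradient descent and sign descent for linear bigram models under Zipf's law.
- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
- Lee, H., Iman, A. P. and Ahn, C. W. (2026). Above the critical load: maximizing factual recall in a saturated linear associative memory. arXiv:2612.00075.
- Li, B., Wang, K., Zhong, H., Lu, P. and Wang, L. (2026). Muon in associative memory learning. arXiv:2602.05725.
- Nichani, E., Lee, J. D. and Bietti, A. (2024). Understanding factual recall in transformers via associative memories. arXiv:2412.06538.
- Tsiolis, K. C., Wu, D., Thrampoulidis, C. and Erdogdu, M. A. (2026). SGD in multiclass logistic regression. arXiv:2609.07868.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wu, J., Bartlett, P., Telgarsky, M. and Yu, B. (2024). Large stepsize gradient descent for logistic loss. COLT.

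## Appendix A. Facts on the embeddings

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-A})$ for every $A$. Terms written $o(\cdot)$ are deterministic and uniform over tokens, times and matrices.

Partition $[M]$ into $J=\lceil L^{16}\rceil$ blocks whose sizes differ by at most one. Let $\bar u_G$ be the mean of $(u_y)_{y\in G}$. The following hold w.o.p.

- **(E1)** All embeddings have norm in $[1-d^{-1/4},1+d^{-1/4}]$, and $|\langle u_y,u_{y'}\rangle|\le d^{-1/4}$ for $y\ne y'$.
- **(E2)** If $Q$ is a block or $[M]$, then $\|\bar u_Q\|\le2|Q|^{-1/2}$ and $|Q|^{-1}\sum_{y\in Q}u_yu_y^\top\preceq2I/d$. For every unit vector $\omega$, the empirical law of $(\sqrt d\langle u_y,\omega\rangle)_{y\in Q}$ is within Kolmogorov distance $d^{-c_*/3}$ of $\mathcal N(0,1)$.
- **(E3)** $\|\sum_xp_xe_xe_x^\top\|_{\rm op}=O(p_1+1/d)$.
- **(E4)** For any given deterministic $b,b'\in\mathbb R^N$,
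$$|\langle H(b),H(b')\rangle-\langle b,b'\rangle|\le d^{-1/4}\|b\|\|b'\|,\qquad\|H(b)\|_{\rm op}\le L^2\big(\|b\|/\sqrt d+\|b\|_\infty\big).$$

Facts (E1)–(E3) follow from Gaussian concentration, Chevet's inequality and the VC inequality for half-spaces (Vershynin, 2018). In (E4), the inner product is a Gaussian polynomial of degree four, with mean $\langle b,b'\rangle$ and variance $O(\|b\|^2\|b'\|^2/d)$. Hypercontractivity gives the first bound. The second is the matrix Bernstein inequality, conditionally on the norms.

## Appendix B. A uniform bound on the partition functions

Let $r=\lceil d/L^8\rceil$. Write $W=W'+W''$, where $W''$ consists of the top $r$ terms of a singular value decomposition. The map $W\mapsto\|W''\|$ is a norm, and both $\|W'\|$ and $\|W''\|$ are 1-Lipschitz in $W$.

**Proposition 9.** *Let $w\in\mathbb R_+^N$ and $R_1=O(d\sqrt L)$ be deterministic.*

*(a) There is an event of overwhelming probability, not depending on $w$, on which the following holds outside a set of probability $e^{-d^2}$. For all $\|W\|\le R_1$,*

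$$\sum_xw_x\log Z_x(W)\ge\|w\|_1\Big(\frac{\|W'\|}{\sqrt K}-o(L)\Big)-\frac{\|w\|R_1}{L^2}.$$

*(b) If $R_1^2\le(2-\zeta)Ld^2$ for a fixed $\zeta\in(0,1)$, then w.o.p., for all $\|W\|\le R_1$,*

$$\sum_xw_x\log Z_x(W)\ge\|w\|_1\Big(L+\frac{\|W\|^2-o(R_1^2)}{2d^2}-C_\zeta\frac{\|W''\|^4}{Ld^4}\Big)-\frac{\|w\|R_1}{L^2}.$$

*Proof.* Under (E1), the left side is Lipschitz with constant $2\|w\|_1\le2\sqrt M\|w\|$. It therefore suffices to prove the bounds, with last term $o(L^{-2})\|w\|R_1$, on a deterministic $(R_1/M)$-net of the ball. The net has at most $e^{2d^2L}$ points. Each satisfies $\|W'\|_{\rm op}\le R_1/\sqrt r$.

**Step 1: blocks.** For $G\subset[M]$, define

$$\Lambda_G(\omega)=\log\frac1{|G|}\sum_{y\in G}e^{\langle u_y-\bar u_G,\omega\rangle}\ge0 .$$

By concavity of the logarithm, $|G|\Lambda_G$ is superadditive over disjoint sets. With $\Psi=\sum_Q\frac{|Q|}M\Lambda_Q$, summed over blocks, we get

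$$\log Z_x(W)\ge L+\langle\bar u_{[M]},We_x\rangle+\Psi(We_x).$$

Outside probability $e^{-2d^2}$, we have $\|\sum_xw_xe_x\|\le3\sqrt d\|w\|$. The linear terms then sum to at most $6\sqrt{d/M}\,\|w\|R_1$ in absolute value.

The gradient of $\Psi$ is $\sum_y\pi_yu_y-\bar u_{[M]}$, for a probability vector $\pi$ with entries at most $2/J$. By (E1) and (E2), $\Psi$ is $3J^{-1/2}$-Lipschitz.

The vectors $W'e_x$ and $W''e_x$ are independent. Condition on the $u_y$ and the $W''e_x$. Then $\sum_xw_x\Psi(We_x)$ is a function of standard Gaussians with Lipschitz constant $3\|w\|R_1/\sqrt{Jrd}$. Outside probability $e^{-d^2L^2}$,

$$\sum_xw_x\Psi(We_x)\ge\sum_xw_x\psi(W''e_x)-5L^{-3}\|w\|R_1,\qquad\psi(\omega):=\mathbb E_e\Psi(W'e+\omega),\tag{10}$$

where $e\sim\mathcal N(0,I/d)$. This probability allows a union bound over the net.

**Step 2: separated classes.** Let $s_1=(\|W'\|^2-2R_1^2/L)_+/d^2$. Call a pair $y\ne y'$ *close* if $\|W'^\top(u_y-u_{y'})\|^2<2ds_1$.

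For $\beta_i\ge0$ and independent standard Gaussians $\xi_i$, Laurent and Massart (2000, Lemma 1) give $\mathbb P\big(\sum_i\beta_i(\xi_i^2-1)<-2\|\beta\|\sqrt z\big)\le e^{-z}$. Apply this to the squared singular values of $W'$, for which $\|\beta\|\le R_1^2/\sqrt r$. A given pair is then close with probability at most $e^{-r/L^2}$.

Disjoint pairs are independent. The probability of finding $\lceil dL^{12}\rceil$ disjoint close pairs is therefore at most $(M^2e^{-r/L^2})^{dL^{12}}\le e^{-d^2L^2/2}$. So w.o.p. this happens at no point of the net.

Delete the classes of a maximal family of disjoint close pairs. Each block $Q$ keeps a subset $G$ with no close pair, of size $n\ge(1-d^{-c_*/2})|Q|$. In particular, $\log n=L-o(L)$.

Put $g_y=\langle u_y-\bar u_G,\omega\rangle$ and $X_y=\langle u_y,W'e\rangle$. We claim that

$$\mathbb E_e\Lambda_G(W'e+\omega)\ge\Gamma(g):=\mathbb E\log\frac1n\sum_{y\in G}e^{g_y+\sqrt{s_1}\xi_y}.\tag{11}$$

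This is the Sudakov–Fernique interpolation (Chatterjee, 2005). Along $g+\sqrt tX+\sqrt{(1-t)s_1}\,\xi$, with softmax $\pi$, the expected log-partition function has derivative

$$\frac14\sum_{y\ne y'}\mathbb E[\pi_y\pi_{y'}]\big(\mathbb E(X_y-X_{y'})^2-2s_1\big)\ge0 .$$

By superadditivity, $\psi(\omega)$ is at least the sum over blocks of $\frac{|G|}M\Gamma(g)$. These weights add up to $1-o(1)$.

**Step 3: the random energy model.** Let $f_n(s)=\mathbb E\log\frac1n\sum_{y\le n}e^{\sqrt s\xi_y}$. Keeping only the largest term gives

$$f_n(s)\ge(1-o(1))\sqrt{2s\log n}-\log n.\tag{12}$$

The function $\Gamma$ is convex and permutation invariant, and $g$ has mean zero. Hence $\Gamma(g)\ge\Gamma(0)=f_n(s_1)$. Since $\sqrt{s_1}\ge\|W'\|/d-O(1)$, (10)–(12) prove (a).

Integration by parts gives $f_n'(s)=\frac12(1-\mathbb E\|\pi\|^2)$, where $\pi$ is the softmax of $\sqrt s\,\xi$. The quantity $\|\pi\|^2$ increases with $s$, by convexity of the log-partition function. So $f_n$ is concave. Using $f_n(0)=0$ and (12) at $s=2\log n$, we obtain

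$$f_n(s)\ge(1-o(1))\,s/2\qquad\text{for }0\le s\le2\log n.\tag{13}$$

**Step 4: the effect of the shift.** Let $c_0=\min(\zeta/4,\,c_*/(2C_*))$ and $s_2=\|\omega\|^2/d$. Under the assumption of (b), we show that

$$\Gamma(g)\ge\tfrac12(1-o(1))\big(s_1+\min(s_2,c_0L)\big).\tag{14}$$

Scaling $g$ down does not increase $\Gamma$, so assume $0<s_2\le c_0L$. By (E2) and Cauchy–Schwarz, $\langle\bar u_G,\omega\rangle=o(\sqrt{s_2})$ and $\frac1n\sum g_y^2\le3s_2$. Up to an $o(1)$ shift, the empirical law of $g/\sqrt{s_2}$ is within Kolmogorov distance $2d^{-c_*/3}$ of $\mathcal N(0,1)$.

Set $\tilde g_y=\min(g_y,c_0L)$ and $A=\frac1n\sum e^{\tilde g_y}$. We first prove $\log A\ge(1-o(1))s_2/2$. It suffices to consider sequences along which $s_2\to s_0\in[0,\infty]$.

- Suppose $s_0<\infty$. We have $\frac1n\sum\tilde g_y\ge-3s_2/(c_0L)$. Fatou's lemma, applied to the nonnegative terms $(e^{\tilde g_y}-1-\tilde g_y)/s_2$, gives $\liminf(A-1)/s_2\ge(e^{s_0/2}-1)/s_0$. The right side is read as $1/2$ if $s_0=0$.
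- Suppose $s_0=\infty$. By the choice of $c_0$, the Gaussian tail at $\sqrt{s_2}+1$ is much larger than $d^{-c_*/3}$. So a fraction at least $e^{-(1+o(1))s_2/2}$ of the classes have $\tilde g_y\ge s_2$.

Both cases give the claim, and in particular $A\ge1$.

The probability vector $\mu_y=e^{\tilde g_y}/(nA)$ has entries at most $1/n'$, where $n'=\lfloor nM^{-c_0}\rfloor$. It is therefore a mixture of uniform distributions on sets of size $n'$. By concavity,

$$\Gamma(g)\ge\log A+\mathbb E\log\sum_y\mu_ye^{\sqrt{s_1}\xi_y}\ge\log A+f_{n'}(s_1).$$

Since $s_1\le(2-\zeta)L\le2\log n'$, (13) gives (14).

**Step 5: the low-rank part.** Fix a matrix $D$ of rank at most $r$ and norm at most $R_1$. Let $s=\|D\|^2/d^2$ and $Y_x=\min(\|De_x\|^2/d,\,c_0L)$. Then $\mathbb EY_x^2\le3s^2$ and $\mathbb EY_x\ge s-3s^2/(c_0L)$.

The $Y_x$ are independent and nonnegative. Chernoff's bound, with $e^{-z}\le1-z+z^2/2$, shows that $\sum_xw_xY_x$ falls below its mean by more than

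$$\sqrt{6rd}\,L\,s\|w\|=O(L^{-5/2})\|w\|R_1$$

with probability at most $e^{-rdL^2}$. The matrices $D$ have an $(R_1/M)$-net of size $e^{O(rdL)}$. Moving to that net changes $Y_x$ by $O(R_1^2/(Md))=o(R_1^2/d^2)$. So w.o.p. the estimate holds for every $D$, and in particular for $D=W''$. Combining it with (10), (11) and (14) proves (b). ∎

## Appendix C. The loss of Hebbian memories

Let $h_x=\log\sum_{y\ne x}e^{s_{xy}-s_{xx}}$, a convex function of $W$. For $m\in\mathbb R^N$, define the loss with extra margins

$$\ell_x^m=\log(1+e^{h_x+m_x}),\qquad\mathcal L^m=\sum_xp_x\ell_x^m .$$

Let $\theta_x(W)=1-p_W(x|x)$. It is the derivative of $z\mapsto\log(1+e^z)$ at $h_x(W)$. Convexity of this function and of $h_x$ gives, for all $V$ and $W$,

$$\langle\nabla\mathcal L(W),V-W\rangle+\sum_xp_xm_x\theta_x(W)\le\mathcal L^m(V)-\mathcal L(W).\tag{15}$$

Write $\mathbb E'$ for expectation given the norms of the embeddings, assumed to be as in (E1).

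**Lemma 10.** *Fix $\gamma\in(0,1/2]$. Let $b\in[0,L^2]^N$ and $m$ be deterministic, and put $\sigma^2=\|b\|^2/d^2$. With*

$$z_x=L+m_x+(1+3\gamma)\sigma^2/2-(1-o(1))b_x,$$

*we have $\mathbb E'\ell_x^m(H(b))\le\gamma^{-1}\log(1+e^{\gamma z_x})$. If $b_x\le L/2$ and $m_x\ge0$, we also have $\mathbb E'\ell_x^m(H(b))\le z_x$.*

*Proof.* Let $U,U'$ be coordinates of independent uniform unit vectors. Their even moments are bounded by those of $\mathcal N(0,1/d)$. Hence $\mathbb Ee^{tU}\le e^{t^2/(2d)}$ and, for $|t|<d$, $\mathbb Ee^{tUU'}\le(1-t^2/d^2)^{-1/2}$.

Given $u_y$ and $e_x$, the terms of $s_{xy}=\sum_ib_i\langle u_y,u_i\rangle\langle e_i,e_x\rangle$ are independent. Set $b_y=0$ for $y>N$, and $b_x'=b_x\|u_x\|^2\|e_x\|^2=\mathbb E's_{xx}$. For $y\ne x$ and $|t|\le1$,

$$\log\mathbb E'e^{s_{xy}}\le(1+o(1))\frac{\sigma^2}2+\frac{b_x^2+b_y^2}d,\qquad\log\mathbb E'e^{t(s_{xx}-b_x')}\le(1+o(1))\frac{t^2\sigma^2}2 .$$

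We also have $\sum_{y\ne x}e^{b_y^2/d}\le M-1+2d\sigma^2$, where $d=o(M)$. Hölder's inequality gives

$$\mathbb E'e^{\gamma h_x}\le\Big(\sum_{y\ne x}\mathbb E'e^{s_{xy}}\Big)^\gamma\Big(\mathbb E'e^{-\gamma s_{xx}/(1-\gamma)}\Big)^{1-\gamma}\le e^{\gamma(z_x-m_x)}.$$

The first claim follows from $\log(1+e^z)\le\gamma^{-1}\log(1+e^{\gamma z})$ and Jensen's inequality.

For the second, use $\mathbb E'\ell_x^m\le m_x+\log\mathbb E'Z_x-b_x'$. The bounds above give

$$\log\mathbb E'Z_x\le L+(1+o(1))\frac{\sigma^2}2+\frac{b_x^2}d+\frac{e^{b_x'}-1}M .$$

The last two terms are $o(b_x)$ when $b_x\le L/2$. ∎

Now fix a regular horizon $T$, and mark quantities at $T$ with a bar. By (8), $\bar\phi\le(2-\zeta)L$ for a fixed $\zeta\in(0,1)$. Hence

$$R^2/d^2=2(\bar\phi-L)\le\min\big(2(1-\zeta)L,\ (1-\zeta/2)\bar\phi\big).\tag{16}$$

Fix a small $\delta>0$, let $\gamma=\delta^2$, and define the correction

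$$c_x=\delta\bar a_x+2\gamma^{-1}\log_+(p_x/\bar\tau).$$

By (8), $\|c\|\le(\delta+o(1))R$. Also $c_x=o(L^2)$. We let $d\to\infty$ before $\delta\to0$. From now on, $o(\cdot)$ terms may depend on $\delta$, while $O(\cdot)$ constants do not.

**Lemma 11.** *Fix $\varepsilon>0$. Let $a'$ and $m$ be deterministic, with $0\le a'\le(1+\zeta/8)\bar a$, and $m_x\ge0$ whenever $\bar a_x<\varepsilon L$. Put $\Delta_x=\Phi(a')-a'_x+m_x$. Let $I\subset\{x:p_x>\bar\tau\}$ be a set on which $\Delta_x\le o(L)$. Then*

$$\mathbb E'\mathcal L^m(H(a'+c))\le\sum_{x\notin I}p_x\Big((\Delta_x)_++\frac{2\delta R^2}{d^2}+o(c_x)\Big)+o(\mathcal E).$$

*Proof.* Apply Lemma 10 to $b=a'+c$. Expanding $\|b\|^2$ and using $b_x\le(1+2/\delta)c_x$ gives, for small $\delta$,

$$z_x\le\Delta_x+(1+\zeta/4)\,\delta R^2/d^2-(1-\delta)c_x .$$

By (16), the middle term is at most $(1-\zeta/4)\delta\bar\phi$.

For $x\in I$ we have $\bar a_x=\bar\phi$, so $z_x\le-\gamma^{-1}\log(p_x/\bar\tau)$. Each such token contributes at most $\bar\tau/\gamma$. There are at most $\bar n_2$ of them, and $\bar\tau\bar n_2/\gamma=\mathcal E/(\gamma\bar\phi)=o(\mathcal E)$.

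For $x\notin I$, use the second bound of Lemma 10 when it applies. Otherwise $c_x$ is at least a fixed multiple of $L$. The first bound then gives $(z_x)_++1/\gamma=(z_x)_++o(c_x)$. ∎

## Appendix D. Dynamics: proofs of Theorems 2 and 3

### D.1 Bounds along the curve

Here $a,\dot a,w,\kappa$ are evaluated at a time $t\le T$, and $V_t=H(a+c)$. Take a constant margin $m\ge0$ with $m=o(L)$. Lemma 11, with $a'=a$ and $I=\{x:p_x>\tau(t)\}$, gives

$$\mathbb E'\mathcal L^m(V_t)\le F(a)+m\|w\|_1+2\delta\kappa R^2+o(\langle w,c\rangle)+o(\mathcal E).\tag{17}$$

**Lemma 12.** *There are $\beta=\beta(\zeta)>0$ and an event $\Omega$ of overwhelming probability on which the following holds. For all $t\le T$ and all $W=H(a)+D$ with $\|D\|\le\beta R$,*

$$\mathcal L(W)\ge\sum_xw_x\ell_x(W)\ge F(a)-\langle H(\dot a),D\rangle+\frac\kappa4\|D\|^2-o(\kappa R^2)-O(L^{-2})\|w\|R .$$

*Proof.* Each of $a,\dot a,w$ is a nonnegative combination of $(\mathbf 1_{x\le i})_x$ and $(p_x\mathbf 1_{x>i})_x$ for some $i$. Let $\Omega$ be the event on which (E1)–(E3) hold, (E4) holds for these $O(N)$ vectors and $c$, and Proposition 9(b) holds for these vectors with $R_1=(1+2\beta)R$. This radius is admissible for small $\beta$, by (16). The two vectors have disjoint supports, so all estimates extend to $a,\dot a,w$ at the cost of a constant factor.

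We have $\sum_xw_x\ell_x(W)=\sum_xw_x\log Z_x(W)-\langle H(w),W\rangle$. Up to the stated errors, this is at least

$$\|w\|_1L+\frac\kappa2\|W\|^2-\langle H(w),W\rangle-\kappa C_\zeta\frac{\|W''\|^4}{Ld^2}.$$

By (E4) and (6), the first three terms equal $F(a)-\langle H(\dot a),D\rangle+\frac\kappa2\|D\|^2$, again up to those errors.

Finally, $\|W''\|\le\|D\|+\|H(a)''\|$. The last norm is at most $2R$, and also at most $\sqrt r\,\|H(a)\|_{\rm op}=o(d\sqrt L)$. Thus $\|W''\|^4/(Ld^2)\le16\beta^2\|D\|^2+o(R^2)$. Choose $\beta$ with $16\beta^2C_\zeta\le1/4$. ∎

Equation (5) gives $(1-\rho)t\le\lambda\le t$, and (3) gives $\rho d^2\le\lambda\le2L/p_N$. Since $T\ge1$, we get $\bar\lambda\ge1/2$, so $R$ and $\mathcal E$ are at least $d^{-O(1)}$. Terms such as $F(a)\,\mathbb P(\Omega^c)$ are therefore negligible below.

### D.2 Gradient flow before the memory is full

Assume $\limsup\rho(T)<1$. Then $\lambda(t)\asymp t$ on $[0,T]$, and $T\mathcal E\asymp R^2$. By (6), $\|w\|\le\min(1,R/\lambda)$. It follows that

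$$\int_0^T\kappa=O(1),\qquad\int_0^Tw_x=O(\bar a_x),\qquad\int_0^T\|w\|=O(LR).\tag{18}$$

By Lemma 12 and (E4), there is a deterministic $\epsilon_t=\langle\dot a,c\rangle+o(\kappa R^2)+O(L^{-2})\|w\|R\ge0$ such that, on $\Omega$,

$$G_t(W):=\mathcal L(W)-F(a)+\langle\dot V_t,W-V_t\rangle+\epsilon_t\ge0\qquad\text{if }\|W-H(a)\|\le\beta R .$$

Set $X_t=\mathcal L^m(V_t)-F(a)+\epsilon_t$. On $\Omega$, we have $X_t\ge G_t(V_t)\ge0$. If $m=o(L\bar n_2/\bar n_1)$, then $m\|\bar a\|_1=o(R^2)$. So (17) and (18) give

$$\int_0^T\epsilon_t\,dt=O(\delta)R^2,\qquad\mathbb E\Big[\mathbf 1_\Omega\int_0^TX_t\,dt\Big]=O(\delta)R^2.\tag{19}$$

Take $m=0$. Convexity of $\mathcal L$ gives

$$\frac12\frac d{dt}\|W_t-V_t\|^2\le\mathcal L(V_t)-\mathcal L(W_t)-\langle\dot V_t,W_t-V_t\rangle=X_t-G_t(W_t).$$

Initially, $\|W_0-V_0\|\le2\delta R$. By Markov's inequality, $\int_0^TX_t\le\sqrt\delta R^2$ with probability $1-O(\sqrt\delta)$. On this event, by continuity, $W_t$ never leaves the ball where $G_t\ge0$, and

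$$\sup_{t\le T}\|W_t-V_t\|^2+\int_0^TG_t(W_t)\,dt=O(\sqrt\delta)R^2.\tag{20}$$

Letting $\delta\to0$ proves the claim on the weights.

For the loss, note that $|\mathcal L(W_t)-F(a)|\le G_t(W_t)+\epsilon_t+\|\dot V_t\|\|W_t-V_t\|$. On $[T/2,T]$, both $\|\dot a\|$ and $\|\dot V_t\|$ are $O(R/T)$. Therefore

$$\frac1T\int_{T/2}^T|\mathcal L(W_t)-F(a(t))|\,dt=o_{\mathbb P}(\mathcal E).\tag{21}$$

On this interval, $\frac d{dt}F(a)=-\|\dot a\|^2=O(\mathcal E/T)$. The loss $\mathcal L(W_t)$ is nonincreasing. Averaging over $[(1-\varepsilon)T,T]$ and letting $\varepsilon\to0$ gives $\mathcal L(W_T)\le F(\bar a)+o_{\mathbb P}(\mathcal E)$. The reverse inequality is Lemma 12 at $t=T$, where $\kappa\le1/\bar\lambda$ and $\|\dot a\|\le\|w\|\le R/\bar\lambda$.

### D.3 Gradient flow up to convergence

By passing to subsequences, it remains to treat $\rho(T)\to1$.

**The end of the curve.** The coordinates of $a$ increase and are at most $2L$, and $\|a(t_{\max})-a(T)\|_1=o(d^2)$. Hence $\phi(t_{\max})=\phi(T)+o(L)$. By (4), $n_2/n_1\le1-\zeta'$ at $t_{\max}$, for a fixed $\zeta'>0$. This rules out $N<K$, where the curve ends with $n_1=n_2$. So $t_{\max}=\infty$.

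The unsaturated coordinates of $a(\infty)$ sum to at least $\phi(n_1-n_2)\ge\zeta'd^2$. They are proportional to $\lambda$ at all times, so

$$1-\rho(t)\ge\zeta'\big(1-\lambda(t)/\lambda(\infty)\big).$$

The ratios $\phi(t)/\phi(\infty)$ and $\tau(\infty)/\tau(t)$ are at most one, and their product is $\lambda(t)/\lambda(\infty)$. For small $1-\rho(t)$, the quantities $\lambda,\phi,\tau,a_x$ are thus within a factor $1+O(1-\rho(t))$ of their final values.

The second condition in (8) is preserved when $\tau$ changes by a bounded factor. So all these horizons, including $\infty$, are regular and have comparable $R$ and $\mathcal E$. Convexity also gives

$$0\le F(a(t))-F(a(\infty))\le\langle\dot a(t),a(\infty)-a(t)\rangle=O((1-\rho(t))\mathcal E).$$

**The minimizer.** Use the horizon $\infty$ and $a=a(\infty)$, so that $\kappa R^2=\|w\|R=\mathcal E$. Lemma 12 reads

$$\mathcal L(W)\ge F(a)+\frac\kappa4\|W-H(a)\|^2-o(\mathcal E)\qquad\text{if }\|W-H(a)\|\le\beta R.\tag{22}$$

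By (17), (22) and Markov's inequality, $\mathcal L(V_\infty)\le F(a)+\sqrt\delta\,\mathcal E$ with probability $1-O(\sqrt\delta)$. On that event, $\mathcal L>\mathcal L(V_\infty)$ on the sphere of radius $3\delta^{1/4}R$ around $H(a)$, which encloses $V_\infty$. By convexity, minimizers exist and all lie inside this sphere.

A convex gradient flow in finite dimension converges to a minimizer when one exists. Hence

$$\|W_\infty-H(a)\|=o_{\mathbb P}(R),\qquad\mathcal L(W_\infty)=F(a)+o_{\mathbb P}(\mathcal E).$$

**Intermediate times.** Choose $T_1$ with $\rho(T_1)=1-\varepsilon$. Section D.2 covers $[0,T_1]$. For $t\ge T_1$, we have $\|W_t-W_\infty\|\le\|W_{T_1}-W_\infty\|$ and $\mathcal L(W_\infty)\le\mathcal L(W_t)\le\mathcal L(W_{T_1})$. Both claims therefore hold with errors $O(\varepsilon)+o_{\mathbb P}(1)$ relative to $R$ and $\mathcal E$. Letting $\varepsilon\to0$ proves Theorem 2. ∎

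### D.4 Gradient descent and SGD

Let $\chi=p_1+1/d+1/B$. We have $\nabla\ell_x=\omega_xe_x^\top$ with $\|\omega_x\|\le3\theta_x$. By (E3), the expectation over the next batch satisfies

$$\mathbb E\|\hat g_i\|^2\le\|\nabla\mathcal L\|^2+\frac1B\sum_xp_x\|\nabla\ell_x\|^2\le C_1\chi\sum_xp_x\theta_x(W^{(i)}).$$

Take $m=2C_1\eta\chi$. By (9), the estimates (19) apply. Since $\dot a_x\le p_1$, we also have

$$\eta\int_0^T\|\dot V_t\|^2dt\le2\eta p_1\|\bar a\|_1=o(R^2).\tag{23}$$

In particular, $V_t$ moves by $o(R)$ during one step. Moreover $L\bar n_2/\bar n_1\le\bar a_1\le Tp_1$, so (9) implies $\eta=o(T)$.

For $t\in[i\eta,(i+1)\eta]$, let $W(t)=W^{(i)}-(t-i\eta)\hat g_i$. Then

$$\frac12\frac d{dt}\|W(t)-V_t\|^2\le-\langle\hat g_i+\dot V_t,W^{(i)}-V_t\rangle+2\eta\|\hat g_i\|^2+\eta\|\dot V_t\|^2 .$$

By (15), the right side has conditional expectation at most $X_t-G_t(W^{(i)})+\eta\|\dot V_t\|^2$. Consider the process

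$$\frac12\|W^{(i)}-V_{i\eta}\|^2+\int_0^{i\eta}G_t(W^{(\lfloor t/\eta\rfloor)})\,dt+\int_{i\eta}^T\big(X_t+\eta\|\dot V_t\|^2\big)dt,$$

stopped at the first $i$ with $\|W^{(i)}-V_{i\eta}\|>\beta R/2$. Given embeddings in $\Omega$, it is a nonnegative supermartingale. By (19) and (23), its initial value has expectation $O(\delta)R^2$ on $\Omega$.

By the maximal inequality, the process stays below $\sqrt\delta R^2$ with probability $1-O(\sqrt\delta)$. It is then never stopped. This gives (20), and hence (21), with $W^{(\lfloor t/\eta\rfloor)}$ in place of $W_t$. On $[T/2,T]$, $F(a(t))$ changes by $O(\eta\mathcal E/T)=o(\mathcal E)$ during one step. Theorem 3 follows. ∎

## Appendix E. Recall and forgetting

### E.1 Proof of Theorem 4

The idea is to differentiate the optimal loss with respect to a margin imposed on $S$. All quantities are at $t=\infty$, and $F=F(a)$.

For a small $\iota$ of either sign, let $m=\iota L\mathbf 1_S$. Then $|m_x|\le|\iota|a_x/\varepsilon$. By (4) and (16), $\lambda F=\phi d^2-R^2\ge\zeta R^2/2$. Define

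$$a'=m+(1+\nu)a,\qquad\nu=\frac{\langle a,m\rangle+C\iota^2R^2}{\lambda F}=O(|\iota|).$$

For a large constant $C=C(\zeta,\varepsilon)$ and small $|\iota|$,

$$d^2\big(\Phi(a')-(1+\nu)\phi\big)=\langle a,m\rangle-\nu\lambda F+\tfrac12\|m+\nu a\|^2\le0 .$$

Thus $\Delta_x\le(1+\nu)(\phi-a_x)$ in Lemma 11. Take $\delta=\iota^2$, $I=\{x:p_x>\tau\}$ and $V=H(a'+c)$. Since $w=a/\lambda$, the lemma gives

$$\mathbb E'X\le O(\iota^2)\mathcal E,\qquad X:=\mathcal L^m(V)-F-\langle w,m\rangle .$$

Add (E4) for $a'+c-a$, for both signs of $\iota$, to the event $\Omega$. Then $V$ lies in the ball of Lemma 12, which gives two lower bounds on $\Omega$.

- If $\iota<0$, then $\ell_x^m\ge\ell_x+m_x$. Since $\mathcal L^m\ge\sum_xw_x\ell_x^m$, we get $X\ge-o(\mathcal E)$.
- If $\iota>0$, then $\mathcal L^m\ge\mathcal L$, so $X\ge-O(\mathcal E)$.

Let $\Omega_1\subset\Omega$ be the event that $W_\infty$ exists and lies in that ball. Its probability tends to one. With the lower bounds, this gives $\mathbb E[\mathbf 1_{\Omega_1}X]\le O(\iota^2)\mathcal E$ for both signs.

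Put $Y=\sum_{x\in S}(p_x\theta_x(W_\infty)-w_x)$. On $\Omega_1$, (15) at $W_\infty$ and (22) give

$$\iota LY\le X+o(\mathcal E).$$

For $\iota>0$, this yields $\mathbb E[\mathbf 1_{\Omega_1}Y]\le O(|\iota|)\mathcal E/L$. For $\iota<0$, the right side may be taken nonnegative, and we get the same bound on $\mathbb E[\mathbf 1_{\Omega_1}Y_-]$. Now $|Y|=Y+2Y_-$ and $\mathcal E/L\le2\tau n_2$. Letting $\iota\to0$ gives $Y=o_{\mathbb P}(\tau n_2)$. ∎

### E.2 Proof of Proposition 5

Write $W=W_T$ and $a=a(T)$. Since $n_2\ge d$, we have $\|a\|_\infty\le R/\sqrt d$. Theorem 2 and (E4) then give $\|W''\|=o_{\mathbb P}(R)$ and $\|W'\|\sim R$.

Let $S'\subset S$ be the set of retrieved tokens, and rescale $W$ to $\tilde W=\frac{2L\sqrt K}{\varepsilon R}W$. There are $e^{o(d^2)}$ subsets of $S$, so Proposition 9(a) applies to all their indicators at once. For a retrieved token, $\log Z_x\le L+s_{xx}$. Hence

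$$\frac{2L}\varepsilon|S'|-o_{\mathbb P}(KL)\le\sum_{x\in S'}\log Z_x(\tilde W)\le L|S'|+\sum_{x\in S'}s_{xx}(\tilde W).\tag{24}$$

On the other hand,

$$\sum_{x\in S'}s_{xx}(W)\le\sum_{x\in S'}a_x+\sum_{x\in S}|s_{xx}(H(a))-a_x|+\|H(\mathbf 1_{S'})\|\,\|W-H(a)\| .$$

By assumption, $a_x\le(1-\varepsilon)R/\sqrt K$ on $S$. Each term of the second sum has mean $O(a_x/\sqrt d+R/d)=o(R/\sqrt K)$.

For the last term, fix $A\subset S$ and condition on the $u_y$. W.o.p., $\|H(\mathbf 1_A)\|$ is a function of standard Gaussians with mean $O(\sqrt K)$ and Lipschitz constant at most $\|(u_y)_{y\in S}\|_{\rm op}/\sqrt d\le1$. A union bound over $A$ gives $\|H(\mathbf 1_{S'})\|=O_{\mathbb P}(\sqrt K)$.

Therefore $\sum_{x\in S'}s_{xx}(\tilde W)\le\frac{2L}\varepsilon(1-\varepsilon)|S'|+o_{\mathbb P}(KL)$. Inserting this into (24) gives $L|S'|=o_{\mathbb P}(KL)$. ∎

## Appendix F. Zipf frequencies and junk data

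**Regularity.** For Zipf frequencies, $\sum_x\log_+^2(p_x/\tau)\le2\alpha^2k$, and the sum vanishes if $k\le1$. Since $n_2\ge\lfloor k\rfloor$, the second condition in (8) always holds. Also $\lfloor k\rfloor\le n_1\le2K$, so $N/k\to\infty$.

For $\alpha>1/2$, we have $n_2=O(k+1)$. When $k\to\infty$, integral comparison gives

$$n_2\sim\frac{2\alpha k}{2\alpha-1},\qquad n_1\sim\begin{cases}\alpha k/(\alpha-1),&\alpha>1,\\ k\log(N/k),&\alpha=1,\\ k^\alpha N^{1-\alpha}/(1-\alpha),&\alpha<1.\end{cases}\tag{25}$$

The last case does not require $k\to\infty$. At convergence $n_1\ge K$, which forces $k\to\infty$ if $\alpha\ge1$. So at convergence, $n_2/n_1$ tends to $2q<1$ if $\alpha>1$, and to zero otherwise. By (4), the first condition in (8) holds at convergence, and hence at all earlier times.

**Proof of Theorem 6.** If $k$ were bounded, we would have $\rho\to0$ and $T=O(L)$. So $k\to\infty$. By (4) and (25), $\phi\sim L/(1-q\rho)$. The identity $\phi n_1=2LK\rho$ gives the formula for $k$. Next,

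$$F(a)=\phi\,p_1k^{-\alpha}(n_1-n_2)\sim\frac{\alpha\,\phi\,p_1k^{1-\alpha}}{(\alpha-1)(2\alpha-1)},$$

and $\mathcal E\asymp F(a)$. Theorem 2 gives the loss. Finally,

$$\lambda=\frac{\phi k^\alpha}{p_1}\sim\frac L{p_1}\Big(\frac{2(\alpha-1)K}\alpha\Big)^\alpha g(\rho),$$

uniformly on the part of the curve where $k$ is large. The part where $k$ is bounded contributes $O(L)=o(T)$ to (5). This gives the formula for $T$. The two special cases are $\rho\to0$ and $\rho=1$. ∎

**Proof of Theorem 7.** We first build a good matrix. Fix $\varepsilon\in(0,1)$ and $\gamma=\varepsilon/6$. Let $b_x=2L+2\alpha\gamma^{-1}\log(K/x)$ for $x\le(1-\varepsilon)K$, and $b_x=0$ otherwise. Then $\sigma^2=2L(1-\varepsilon+o(1))$. For $x\le(1-\varepsilon)K$, Lemma 10 gives $z_x\le-\varepsilon L/3-\alpha\gamma^{-1}\log(K/x)$, and hence

$$\mathbb E'\ell_x(H(b))=o\big((x/K)^\alpha\big).$$

A token that is not retrieved has $\ell_x\ge\log2$. Markov's inequality and $\varepsilon\to0$ prove the first claim. For $\alpha>1$, they also give $\min_W\mathcal L_{01}\le(1+o_{\mathbb P}(1))\sum_{x>K}p_x$.

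The threshold $v_x=\sqrt{n_2/K}$ of Proposition 5 is at rank $k(K/n_2)^{1/(2\alpha)}$.

If $\alpha>1$, then at convergence $k\sim2qK$ and $n_2\sim4q(1-q)K$. This rank is then asymptotic to $\vartheta_\alpha K$. Apply Proposition 5 to the ranks between $(1+\varepsilon)\vartheta_\alpha K$ and $K/\varepsilon$, each of which has probability $O(K^{-\alpha})$. Letting $\varepsilon\to0$ gives the bound on the number of retrieved tokens, and $\mathcal L_{01}(W_\infty)\ge(1-o_{\mathbb P}(1))\sum_{x>\vartheta_\alpha K}p_x$. This proves part 1.

If $\frac12<\alpha\le1$, then $\phi\sim L$ and $n_1\sim2K$ at convergence. Solving (25) gives the stated values of $k$. When $k\ge d$, which is automatic for $\alpha=1$, Proposition 5 applies. Its threshold rank is $O\big(K(k/K)^{1-1/(2\alpha)}\big)=o(K)$. This proves parts 2 and 3. ∎

**Proof of Proposition 8.** At convergence $K\le n_1\le2K$, so the junk tokens are unsaturated. They contribute $j/\tau$ to $n_1$. Since $j\le\tau n_1\le1$, we have $\tau\asymp1/K$. The junk therefore contributes $o(K)$ to $n_2$, and both conditions in (8) hold.

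Let $p_1\sim(1-j)/(\xi K)$ be the frequency of a useful token, and put $s=\sqrt{1-\xi}$. By Theorem 4, the average in question is $(1-\tau/p_1)_++o_{\mathbb P}(1)$. Along subsequences, there are two cases.

- If $\tau<p_1$, then $n_2\sim\xi K$, and (7) gives $\xi+j/(\tau K)\to1+s$. Hence $1-\tau/p_1\to(1-j/s)/(1-j)$, which must be nonnegative.
- If $\tau\ge p_1$, then $n_1=1/\tau\le1/p_1$ and $n_2\le(\xi+o(1))K$. Now (7) gives $\xi/(1-j)\ge1+s$, that is, $s\le j$. The limit is zero.

Both cases agree with the stated formula. ∎
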